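\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Hk}{\mathcal H}
\newcommand{\E}{\mathsf E}
\newcommand{\Pp}{\mathsf P}
\newcommand{\EI}{\operatorname{EI}}
\newcommand{\Rr}{\mathcal R_N^{\mathrm{rand}}}
\newcommand{\Rd}{\mathcal R_N^{\mathrm{det}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-explicit minimax rates and the exact suboptimality\\ of expected improvement in Mat\'ern RKHSs}
\author{Claude}
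\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization, from $N$ exact evaluations, of a function in a ball of the RKHS of an isotropic Mat\'ern kernel on $[-1,1]^d$, with smoothness $\nu>0$ and lengthscale $\varrho=O(\sqrt d)$. For fixed $d$ and $\varrho$, expected improvement (EI) is known to attain the minimax rate $N^{-\nu/d}$. We determine the minimax regret and the worst-case regret of EI jointly in $N$, $d$ and $\varrho$, for all $N\ge\max\{d^2,2\}$, up to constants that depend on none of them.

Among randomized strategies, the minimax simple regret is of order $\{1+\varrho^2(N^{2/d}-1)\}^{-\nu/2}$. Among deterministic strategies, the same formula holds with $\varrho^2$ divided by $\log(e+d/\log N)$. EI attains the deterministic rate. It cannot improve on that rate by starting from a uniform random design of polynomial size, by maximizing its criterion randomly and approximately, or by changing its final recommendation. The proof shows that designs with near-maximal innovation norms are interpolation sets for bounded polynomials of low degree, with a constant independent of the dimension and of the number of points.

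Consequently, in any regime where the minimax regret tends to zero, EI is minimax-rate optimal if and only if the budget is at least exponential in $d$. For $\varrho=\sqrt d$ and large $d$, EI needs $d^{c\varepsilon^{-2/\nu}}$ evaluations to guarantee a small regret $\varepsilon$, whereas $d\exp(C\varepsilon^{-2/\nu})$ evaluations suffice.
\end{abstract}

\section{Introduction}

Let $\X=[-1,1]^d$, and let $k$ be the isotropic Mat\'ern kernel with unit variance, smoothness $\nu>0$ and lengthscale $\varrho>0$. An unknown function $f$ lies in the ball of radius $B>0$ of the reproducing-kernel Hilbert space (RKHS) $\Hk$ of $k$ on $\X$. A strategy evaluates $f$ exactly at $N$ points, chosen sequentially and possibly at random, and then recommends a point $\widehat x$. Its loss is the simple regret $f(\widehat x)-\min_\X f$. We write $\Rr$ and $\Rd$ for the smallest worst-case expected losses of randomized and of deterministic strategies.

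The standard strategy for this problem is expected improvement (EI). It models $f$ as a Gaussian process with covariance $\sigma^2k$ and evaluates where the expected decrease of the best observed value is largest. Its guarantees concern the limit $N\to\infty$ with $d$ frozen, and the rate $N^{-\nu/d}$ becomes small only when $N$ is exponential in $d$. In applications, the budget is a multiple or a small power of $d$. This article asks how good EI is, and how good any strategy can be, when the budget, the dimension and the lengthscale vary together.

\paragraph{Historical background.}
EI goes back to \citet{mockus1978} and owes its popularity to \citet{jones1998}. It was long thought to be unsuitable for high dimensions. \citet{hvarfner2024} report that it performs well with thousands of variables once the lengthscale is scaled like $\sqrt d$, the order of the diameter of the cube. The range $\varrho=O(\sqrt d)$ studied here contains both this scaling and the classical case of a fixed lengthscale.

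\paragraph{Previous results and minimax comparisons.}
For fixed $d$ and $\varrho$, \citet[Theorem~1]{bull2011} proved that the minimax rate is $N^{-\nu/d}$, with or without randomization. \citet[Theorem~7.3]{vp2026} proved that fixed-prior EI attains this rate for every $\nu>0$, so that EI is rate optimal among all randomized strategies. The constants in these theorems depend on $d$ and $\varrho$ in an unspecified way. However, \citet{vp2026} obtain their rate from a finite-budget inequality that involves the kernel and the domain only through Kolmogorov widths. That inequality, recalled in~\eqref{eq:vp}, is our starting point.

\paragraph{Related work.}
On convex symmetric classes, deterministic optimization is essentially as hard as uniform approximation \citep{wasilkowski1984,novak1988}. For RKHS balls, \citet{neumayer2026a} and \citet{neumayer2026b} compare the latter problem with widths. The dependence on $N$ and $d$ of our deterministic rate has the same form as the preasymptotic estimates of \citet{kuhn2016} for $L^2$ approximation in periodic Sobolev spaces. Building on \citet{mathe1991}, \citet{kunsch2018} showed that randomization can remove the curse of dimensionality from uniform approximation in Hilbert spaces. His method observes Gaussian linear functionals, not function values. \citet{krieg2024} bound the possible gain from randomization in general. To our knowledge, the joint Mat\'ern rates below and the lower bound for randomized EI are new.

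\paragraph{Main results.}
Fix $\nu>0$ and $\ell\ge1$. For all $d\ge1$, $0<\varrho\le\ell\sqrt d$ and $N\ge\max\{d^2,2\}$, Theorem~\ref{thm:minimax} gives
\begin{align}
\Rr&\asymp B\bigl\{1+\varrho^2(N^{2/d}-1)\bigr\}^{-\nu/2},\label{eq:rand}\\
\Rd&\asymp B\biggl\{1+\frac{\varrho^2(N^{2/d}-1)}{\log(e+d/\log N)}\biggr\}^{-\nu/2},\label{eq:det}
\end{align}
with constants that depend only on $\nu$ and $\ell$. Theorem~\ref{thm:ei} shows that the worst-case expected regret of EI has the order~\eqref{eq:det}. Its lower bound holds for every randomized rule that attains a fixed fraction of the maximal EI, for every final recommendation, and for uniform random initial designs of polynomial size.

For $\varrho=1$, both rates are of order $N^{-\nu/d}$. The Mat\'ern theorem of \citet{vp2026} then holds on the cube with dimension-free constants. For $\varrho=\sqrt d$ and $N=d^\alpha$, with $\alpha\ge2$ fixed and $d\to\infty$, the regret of EI stalls at the order $\alpha^{-\nu/2}$, while the minimax regret is of order $(\alpha\log d)^{-\nu/2}$. For $\varrho^2=d/\sqrt{\log d}$, the minimax regret tends to zero with $d^2$ evaluations, while the regret of EI stays above one fixed positive constant for every polynomial budget. Corollary~\ref{cor:iff} gives the ratio in all cases.

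\paragraph{Innovation norms as an obstruction.}
The innovation norm of a query point is its normalized posterior standard deviation at the time it is selected. \citet{vp2026} bound the regret of EI by showing that few innovation norms can be large. Our lower bound uses the opposite fact: on a small objective, EI never selects a point whose innovation norm is much below the maximum. Proposition~\ref{prop:interp} shows that arbitrary data on such a design can be interpolated stably by a polynomial of low degree. A tiny random polynomial added to the objective can therefore imitate everything that a hidden well contributes to the observations.

The optimal strategy uses designs of a different kind. It evaluates $f$ on small clusters of points that differ in a few coordinates, and it estimates the interactions of $f$ from random mixed differences. The lower bound in~\eqref{eq:rand} must cover all such schemes. It uses a well that is the square of a wider well.

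\paragraph{Scope and organization.}
Observations are exact and the covariance parameters are fixed. Section~\ref{sec:setting} sets up the notation. Sections~\ref{sec:widths} and~\ref{sec:upper} prove the deterministic and randomized upper bounds. Sections~\ref{sec:lower} and~\ref{sec:ei} prove the lower bounds for arbitrary strategies and for EI. Section~\ref{sec:minimax} combines them, and Section~\ref{sec:discussion} discusses their limits. The longer computations are in the appendices.

\section{Setting and preliminary results}\label{sec:setting}

Throughout, $\varrho\le\ell\sqrt d$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $\nu$ and $\ell$. We write $|x|$ for the Euclidean norm and $\|f\|$ for the norm of $\Hk$. Set
\[
a:=\max\{1,d/\varrho^2\},\qquad U_N:=d(N^{2/d}-1),\qquad H_N:=\log(e+d/\log N).
\]
Then $\varrho^2(N^{2/d}-1)\asymp U_N/a$.

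\subsection{Strategies and expected improvement}

The queries and the recommendation of a strategy $\mathcal S$ are measurable functions of the preceding observations and of internal randomness independent of $f$. Its worst-case loss is
\[
R_N(\mathcal S):=\sup_{\|f\|\le B}\E\Bigl[f(\widehat x)-\min_\X f\Bigr].
\]
The infima $\Rr$ and $\Rd$ of this quantity are proportional to $B$.

Let $\Pi_i$ be the orthogonal projector onto the span of $k(\cdot,x_1),\dots,k(\cdot,x_i)$, with $\Pi_0=0$, and put $\Pi_i^\perp:=I-\Pi_i$. Define
\[
\mu_i:=\Pi_if,\qquad s_i(x):=\|\Pi_i^\perp k(\cdot,x)\|,\qquad \bar s_i:=\max_\X s_i,\qquad m_i:=\min_{l\le i}f(x_l).
\]
The innovation norm of $x_{i+1}$ is $s_i(x_{i+1})$. Under the centered prior with covariance $\sigma^2k$,
\[
\EI_i(x)=\E\bigl(m_i-\mu_i(x)-\sigma s_i(x)\xi\bigr)_+,\qquad \xi\sim\mathcal N(0,1).
\]
An \emph{EI strategy} draws an initial design of $n_0$ points, $1\le n_0\le N/2$, independently of $f$. It then uses any rule, possibly randomized, that satisfies for every $f\in\Hk$ the weak-EI condition
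\begin{equation}\label{eq:weak}
\EI_i(x_{i+1})\ge\eta\max_\X\EI_i,\qquad n_0\le i<N,
\end{equation}
where $\eta\in(0,1]$ is fixed.

The Kolmogorov widths of the kernel are
\[
d_m:=\inf_{\dim V\le m}\ \sup_{x\in\X}\operatorname{dist}_{\Hk}\bigl(k(\cdot,x),V\bigr).
\]
In particular $d_0=1$ and $\bar s_i\ge d_i$. Put $M:=\lceil N/4\rceil$. By Remark~3.3, Theorem~4.4 and Lemma~5.2 of \citet{vp2026}, every trajectory that satisfies~\eqref{eq:weak} with $\|f\|\le B$ obeys
\begin{equation}\label{eq:vp}
m_N-\min_\X f\le 2Bq^M+C_*\Bigl(\prod_{j=1}^Md_{\lfloor j/2\rfloor}\Bigr)^{1/M},
\end{equation}
where $q\in[0,1)$ and $C_*$ depend only on $B$, $\sigma$ and $\eta$.

\subsection{Gaussian scale mixture}

Let $k_t(x,y):=\exp\{-t|x-y|^2/(2d)\}$ for $t>0$. Denote its RKHS on $\X$ by $\Hk_t$ and its norm by $\|\cdot\|_t$. In the usual parametrization, the Mat\'ern kernel is $k=\E k_T$, where $\nu d/(\varrho^2T)$ has the gamma distribution with shape $\nu$ and scale one. The density $p_T$ of $T$ is explicit, and it gives
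\begin{equation}\label{eq:T}
\Pp(T>t)\le C(a/t)^\nu\quad(t>0),\qquad p_T(t)\ge c\,a^\nu t^{-\nu-1}\quad(t\ge a).
\end{equation}
For a finite linear combination $\lambda$ of point evaluations, the dual norms satisfy
\begin{equation}\label{eq:dual}
\|\lambda\|^2=\iint k\,d\lambda\,d\bar\lambda=\E\|\lambda\|_T^2 .
\end{equation}
We also use the orthonormal basis of $\Hk_t$ \citep{steinwart2006} formed by the functions
\begin{equation}\label{eq:onb}
e^{-t|x|^2/(2d)}\,(t/d)^{(\beta_1+\dots+\beta_d)/2}\,x^\beta/\sqrt{\beta!},\qquad\beta\in\mathbb N_0^d .
\end{equation}

\begin{lemma}[Superposition of scales]\label{lem:super}
Let $s\ge a$ and $g(x)=s^{-1}\int_s^{4s}g_t(x)\,dt$, where $\|g_t\|_t\le A$ for every $t$. Then $g\in\Hk$ and $\|g\|\le CA(s/a)^{\nu/2}$.
\end{lemma}

\begin{proof}
For $\lambda$ as above, the Cauchy--Schwarz inequality, \eqref{eq:dual} and~\eqref{eq:T} give
\[
|\lambda g|\le\frac As\int_s^{4s}\|\lambda\|_t\,dt\le\frac As\Bigl(\int_s^{4s}\frac{dt}{p_T(t)}\Bigr)^{1/2}\|\lambda\|\le CA(s/a)^{\nu/2}\|\lambda\|.
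\]
A bound of this form for all $\lambda$ is equivalent to the claim.
\end{proof}

\subsection{Polynomial features}

Given $T$, let $\omega\sim\mathcal N(0,(T/d)I_d)$. The random variables $\Psi(x):=\cos\ip\omega x+\sin\ip\omega x$ satisfy $\E\Psi(x)\Psi(y)=k(x,y)$. We identify $k(\cdot,x)$ with $\Psi(x)$, so that $\Hk$ is a closed subspace of $L^2(\Pp)$, and we let $\Pi_i$ act on $L^2(\Pp)$. Let $\tau_n$ be the Taylor polynomial of degree $n-1$ of $\cos+\sin$ at zero, and put
\[
\Psi_n(z):=\mathbf 1_{\{T\le n/15\}}\,\tau_n(\omega^\top z),\qquad z\in\mathbb C^d .
\]
This is a polynomial in $z$ of degree less than $n$, with coefficients in $L^2(\Pp)$.

\begin{lemma}[Approximation and growth]\label{lem:features}
For $n\ge1$, $x\in\X$ and $z\in\mathbb C^d$,
\[
\|\Psi(x)-\Psi_n(x)\|_{L^2}\le C(a/n)^{\nu/2},\qquad\|\Psi_n(z)\|_{L^2}\le(2+|z|^2/d)^n .
\]
\end{lemma}

\begin{proof}
Put $r^2:=|z|^2/d$. Minkowski's inequality, applied to the squares of the real and imaginary parts, gives $\E[|\omega^\top z|^{2l}\mid T]\le l!\,(2Tr^2)^l$. The Taylor remainder at $\theta\in\R$ is at most $\sqrt2|\theta|^n/n!$. Since $r\le1$ on $\X$, the square of the first norm is at most $\Pp(T>n/15)+2(2e/15)^n\le C(a/n)^\nu$. By the Cauchy--Schwarz inequality, the square of the second is at most
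\[
n\sum_{l<n}\frac{(2nr^2/15)^l}{l!}\le ne^{2n/15}\max\{1,r^2\}^n\le2^n(2+r^2)^n.\qedhere
\]
\end{proof}

\section{From Kolmogorov widths to deterministic rates}\label{sec:widths}

For $m\ge1$, let $n(m)$ be the least integer $n$ such that $\binom{d+n}d>m$. The polynomials of degree less than $n(m)$ form a space of dimension at most $m$. Put
\[
\kappa_m:=n(m)+n(m)^2/d .
\]

\begin{lemma}[Degree and budget]\label{lem:degree}
For positive integers $l,m,N$, one has $\kappa_{lm}\le l^2\kappa_m$ and $dN^{2/d}\le2e^2(d+\kappa_N)$. If $N\ge d+1$, then $\kappa_N\asymp U_N/H_N$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:widths}.
\end{proof}

\begin{proposition}[Dimension-explicit widths]\label{prop:widths}
For every $m\ge1$, $d_m\le C(a/\kappa_m)^{\nu/2}$. If $n(m)\le d/44$, then $d_{m+1}\ge c\min\{1,a/n(m)\}^{\nu/2}$.
\end{proposition}

\begin{proof}[Proof idea]
The upper bound uses the span of the coefficients of a polynomial feature map. The lower bound uses the eigenvalues of $k$ on the vertices of the cube. Appendix~\ref{app:widths} contains the details.
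\end{proof}

\begin{proposition}[Upper bound for EI]\label{prop:ei-upper}
Along every trajectory of an EI strategy with $\|f\|\le B$,
\[
m_N-\min_\X f\le C(1+\kappa_N/a)^{-\nu/2},
\]
where $C$ depends only on $\nu,\ell,B,\sigma,\eta$.
\end{proposition}

\begin{proof}
For $1\le j\le M$, put $j':=\max\{1,\lfloor j/2\rfloor\}\ge j/3$. Lemma~\ref{lem:degree} gives $\kappa_N\le(6N/j)^2\kappa_{j'}$. By Proposition~\ref{prop:widths}, and by $\kappa_1\le2$ when $j=1$,
\[
d_{\lfloor j/2\rfloor}\le C(a/\kappa_{j'})^{\nu/2}\le C(6N/j)^\nu(a/\kappa_N)^{\nu/2}.
\]
The geometric mean of the numbers $6N/j$ is at most $6eN/M\le24e$. Also $q^M\le C\kappa_N^{-\nu/2}$, because $\kappa_N\le2N^2$. Thus~\eqref{eq:vp} bounds the regret by $C(a/\kappa_N)^{\nu/2}$. The regret is also at most $2B$.
\end{proof}

\section{From random mixed differences to uniform approximation}\label{sec:upper}

For $S\subset\{1,\dots,d\}$, let $(x_S,y)$ be the point that agrees with $x$ on $S$ and with $y$ elsewhere. Let $Y$ be uniform on $\{-1,1\}^d$, and define
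\[
\Delta_Sf(x,y):=\sum_{S'\subset S}(-1)^{|S\setminus S'|}f(x_{S'},y),\qquad
A_jf(x):=\sum_{|S|=j}\E\,\Delta_Sf(x,Y).
\]
Then $f=\sum_jA_jf$ is the decomposition of \citet{hoeffding1948} relative to the uniform measure on the vertices. Random mixed differences are a known tool in sensitivity analysis \citep{liuowen2006}, and sampling is a known device for optimizing dense polynomials \citep{arora1999}. The next two lemmas supply the dimension-free estimates needed to use these ideas on an RKHS ball.

\begin{lemma}[Summation of low-order interactions]\label{lem:sum}
For every integer $K\ge1$, there are $c_0,\dots,c_{2K-1}\in[0,1]$, depending only on $K$, such that
\[
\Bigl\|f-\sum_{j<2K}c_jA_jf\Bigr\|_\infty\le\bigl\{4\Pp(T>K/50)^{1/2}+2e^{-K/5}\bigr\}\|f\|,\qquad f\in\Hk .
\]
\end{lemma}

\begin{lemma}[Second moments of mixed differences]\label{lem:bessel}
Let $t>0$ and $D:=1-e^{-2t/d}$. For $f\in\Hk_t$, $x\in\X$ and $0\le j\le d$,
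\[
\binom dj\sum_{|S|=j}\E|\Delta_Sf(x,Y)|^2\le128^je^{-dD/8}\|f\|_t^2 .
\]
\end{lemma}

\begin{theorem}[Randomized uniform approximation]\label{thm:upper}
There is an absolute constant $C_0$ with the following property. For integers $K\ge1$ and $d\ge800K$, one can compute a polynomial $\widehat f$ from at most $dC_0^K$ values of $f$, at random points chosen independently of $f$, such that
\[
\E\|f-\widehat f\|_\infty\le4\bigl\{\Pp(T>K/50)^{1/2}+e^{-K/5}\bigr\}\|f\|,\qquad f\in\Hk .
\]
The construction does not depend on $\nu$, $\varrho$ or $B$.
\end{theorem}

\begin{proof}[Proof idea]
For a random set $S$ of size $j$, the function $\binom dj\Delta_Sf(\cdot,Y)$ is an unbiased estimator of $A_jf$. By Lemma~\ref{lem:bessel}, its variance is bounded independently of $d$. It depends on fewer than $2K$ variables, so it can be interpolated from $C^K$ values. Averaging $dC^K$ copies controls the error uniformly on $\X$, and Lemma~\ref{lem:sum} controls the bias. Appendix~\ref{app:upper} proves the two lemmas and the theorem.
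\end{proof}

We may assume that $C_0\ge e^{800}$. For $d\le N\le e^d$, the integer $K:=\lfloor\log(N/d)/\log C_0\rfloor$ then satisfies $d\ge800K$. Recommending a minimizer of $\widehat f$ incurs a loss of at most $2\|f-\widehat f\|_\infty$. Using~\eqref{eq:T}, and the trivial bound $2B$, we obtain
\begin{equation}\label{eq:upper}
\Rr\le CB\{1+\log(eN/d)/a\}^{-\nu/2},\qquad d\le N\le e^d .
\end{equation}

\section{Lower bounds for arbitrary strategies}\label{sec:lower}

\subsection{Compactly supported wells}

The classical argument with disjoint wells gives the following bound.

\begin{proposition}[Disjoint wells]\label{prop:bump}
For every $N\ge1$, $\Rr\ge cB(1+dN^{2/d}/a)^{-\nu/2}$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:bump}.
\end{proof}

Since $dN^{2/d}=U_N+d$, this is not sharp when $d$ is much larger than both $a$ and $\log N$. In that regime we use wide wells, and we hide their tails under a small Gaussian perturbation of the objective.

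\subsection{Masking by a Gaussian perturbation}

Let $G=\sum_l\xi_l\psi_l$ be a finite sum, where $\psi_l\in\Hk$ and the $\xi_l$ are independent standard normal variables. For a function $g$ and a finite set $X\subset\X$, put
\[
\|g\|_{G,X}:=\inf\Bigl\{|b|:\ g=\sum_lb_l\psi_l\text{ on }X\Bigr\}\in[0,\infty].
\]
This quantity is nondecreasing in $X$. Planting a signal in a Gaussian instance is a known way to bound the power of exact queries; see, for example, \citet{simchowitz2018}. We use the following form of the argument. Here and below, $v$ is uniform on $\{-1,1\}^d$ and independent of everything else.

\begin{lemma}[Masking]\label{lem:mask}
Suppose that $\E\|G\|^2\le2^{-10}$. For each vertex $v$, let $g_v\in\Hk$ satisfy $g_v(v)\ge1$ and $\|g_v\|\le R$. Put $\epsilon:=B/(2R)$. Let $X$ and $\widehat x$ be the set of queries and the recommendation of a strategy $\mathcal S$ on the objective $\epsilon G$. If
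\begin{equation}\label{eq:mask}
\Pp\bigl(\|g_v\|_{G,X}\le\tfrac14\text{ and }g_v(\widehat x)\le\tfrac14\bigr)\ge\tfrac12,
\end{equation}
then $R_N(\mathcal S)\ge B/(16R)$.
\end{lemma}

\begin{proof}
Fix $v$ and the internal randomness, and write $X_i:=\{x_1,\dots,x_i\}$. Stop the strategy just before it observes $f(x_{i+1})$ if $\|g_v\|_{G,X_{i+1}}>1/4$. We compare the stopped histories for $f=\epsilon G$ and for $f=\epsilon(G-g_v)$.

Given a history that is not stopped, the next observation is Gaussian in both cases. Its variance is $\epsilon^2w^2$, where $w^2$ is the conditional variance of $G(x_{i+1})$. The two means differ by $\epsilon u$, where $u$ is the error at $x_{i+1}$ of the linear predictor of $G$ applied to the values of $g_v$ on $X_i$. Gram--Schmidt orthogonalization gives
\[
u^2/w^2=\|g_v\|_{G,X_{i+1}}^2-\|g_v\|_{G,X_i}^2 .
\]
If $w=0$, then $u=0$, because the seminorms are finite, and the ratio is read as zero. By the chain rule, the Kullback--Leibler divergence between the stopped histories is at most $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

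The event in~\eqref{eq:mask} is determined by the stopped history. It therefore has probability at least $3/8$ when $f=\epsilon(G-g_v)$. Moreover, $\Pp(\|G\|>1/8)\le1/16$, $\|G\|_\infty\le\|G\|$ and $R\ge1$. With probability at least $1/4$, we thus have $\|f\|\le B$ and
\[
f(\widehat x)-f(v)\ge\epsilon\bigl(-\tfrac18-\tfrac14-\tfrac18+1\bigr)=\epsilon/2 .
\]
Averaging over the objectives that lie in the ball gives $R_N(\mathcal S)\ge\epsilon/8$.
\end{proof}

\subsection{Squared wells}

\begin{theorem}[Randomized lower bound]\label{thm:lower}
For every $N\ge2$, $\Rr\ge cB(1+U_N/a)^{-\nu/2}$.
\end{theorem}

\begin{proof}
Put $s:=\max\{a,C_1\log N\}$, with $C_1$ to be chosen. Since $U_N\ge2\log N$, we have $s\le C(a+U_N)$. If $s>d$, the claim therefore follows from Proposition~\ref{prop:bump}. Assume that $s\le d$, and define
\[
h_v:=\frac1s\int_s^{2s}k_t(\cdot,v)\,dt,\qquad g_v:=h_v^2,\qquad
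G:=8(N+1)2^{-d}\sum_{w,w'}\xi_{ww'}h_wh_{w'},
\]
where $w$ and $w'$ range over the vertices. Completing the square gives
\[
k_t(\cdot,w)\,k_{t'}(\cdot,w')=k_{tt'/(t+t')}(w,w')\;k_{t+t'}\Bigl(\cdot,\frac{tw+t'w'}{t+t'}\Bigr).
\]
For $t,t'\in[s,2s]$, this function has norm at most $k_{s/2}(w,w')$ in $\Hk_{t+t'}$. Integrating first at fixed $t+t'$ and applying Lemma~\ref{lem:super}, we get
\[
\|h_wh_{w'}\|\le R\,k_{s/2}(w,w'),\qquad R:=C(s/a)^{\nu/2}.
\]
In particular, $g_v(v)=1$ and $\|g_v\|\le R$. The average of $k_{s/2}(w,w')^2$ over pairs of vertices is $\{(1+e^{-2s/d})/2\}^d\le e^{-s/3}$. Hence $\E\|G\|^2\le CN^2s^\nu e^{-s/3}$, which is at most $2^{-10}$ when $C_1$ is large enough.

Condition on the set $X':=X\cup\{\widehat x\}$ in Lemma~\ref{lem:mask}, which is independent of $v$. Let $Q$ be the orthogonal projector of $\R^{2^d}$ onto the span of the vectors $(h_w(x))_w$, $x\in X'$. Let $b$ be the column of $Q$ indexed by $v$. Then $h_v=\sum_wb_wh_w$ on $X'$, and
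\[
\E|b|^2=2^{-d}\operatorname{rank}Q\le2^{-d}(N+1).
\]
Squaring the identity for $h_v$ gives $g_v=\sum_{w,w'}b_wb_{w'}h_wh_{w'}$ on $X'$. Therefore
\[
\|g_v\|_{G,X'}\le\frac{2^d|b|^2}{8(N+1)},
\]
which is at most $1/4$ with probability at least $1/2$. On that event, the Cauchy--Schwarz inequality also gives $g_v(\widehat x)\le\frac14(\E\|G\|^2)^{1/2}\le\frac14$. Lemma~\ref{lem:mask} yields $\Rr\ge cB(a/s)^{\nu/2}$.
\end{proof}

\section{From innovation norms to a lower bound for EI}\label{sec:ei}

\subsection{Greedy designs}

\begin{definition}[Greedy and regular designs]
Let $0<\gamma\le1$. A sequence $x_1,\dots,x_N$ is \emph{$\gamma$-greedy} if $s_i(x_{i+1})\ge\gamma\bar s_i$ for $0\le i<N$. A random initial design is \emph{regular}, with parameters $\gamma_*$ and $d_*$, if it is $\gamma_*$-greedy with probability at least $3/4$ whenever $d\ge d_*$.
\end{definition}

These sequences are the weak $P$-greedy sequences of kernel interpolation \citep{demarchi2005,wenzel2021}. A design consisting of one point, with any distribution, is regular.

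\begin{lemma}[Uniform initial designs]\label{lem:uniform}
Let $b\ge1$ be an integer. A design of at most $d^b$ independent uniform points is regular, with parameters that depend only on $b$, $\nu$ and $\ell$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:uniform}.
\end{proof}

\begin{lemma}[EI on small objectives]\label{lem:small}
If $\|f\|\le\eta\sigma d_N/21$, then~\eqref{eq:weak} implies $s_i(x_{i+1})\ge(\eta/2)\bar s_i$ for $n_0\le i<N$.
\end{lemma}

\begin{proof}
We have $|\EI_i(x)-\sigma s_i(x)/\sqrt{2\pi}|\le|m_i-\mu_i(x)|\le2\|f\|$. Thus~\eqref{eq:weak} gives $s_i(x_{i+1})\ge\eta\bar s_i-4\sqrt{2\pi}\|f\|/\sigma$. It remains to use $d_N\le\bar s_i$ and $8\sqrt{2\pi}<21$.
\end{proof}

\subsection{Polynomial interpolation on greedy designs}

In fixed dimension, greedy points are well separated \citep{wenzel2021}, and one can interpolate on them with local bumps. In high dimension, a polynomial bump of the degree available here does not decay enough to be summed over all the other points. We instead build the interpolant from the decrements of the posterior variance, which telescope.

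\begin{proposition}[Stable interpolation]\label{prop:interp}
Let $x_1,\dots,x_N$ be $\gamma$-greedy. There are an integer $j\le Ca\,\bar s_{N-1}^{\,-2/\nu}$, where $C$ depends only on $\nu,\ell,\gamma$, and real polynomials $F_0,\dots,F_N$ such that
\begin{enumerate}
\item $0\le F_0\le F_1\le\dots\le F_N\le1$ on $\X$;
\item $F_{i-1}(x_i)\le1/8$ and $F_i(x_i)\ge7/8$ for $1\le i\le N$;
\item $|F_i(z)|\le(2+|z|^2/d)^j$ on $\mathbb C^d$; in particular, $\deg F_i\le2j$.
\end{enumerate}
Consequently, every $u\in\R^N$ is the vector of values at $x_1,\dots,x_N$ of a polynomial $\sum_ib_i(F_i-F_{i-1})$ with $\max_i|b_i|\le2\max_i|u_i|$. This polynomial is bounded by $2\max_i|u_i|$ on $\X$.
\end{proposition}

\begin{proof}
Let $L\ge0$ be the integer such that $2^{-L-1}<\bar s_{N-1}\le2^{-L}$. For $0\le r\le L$, let $i_r$ be the first index such that $\bar s_{i_r}\le2^{-r}$. Choose an integer $p$, depending only on $\gamma$, with $(1-\gamma^2/64)^p\le1/8$. Put
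\[
\delta:=\min\{\gamma/4,\,1/(2\sqrt p)\},\qquad\epsilon_r:=\delta\,2^{-(r+L)/2}\le\delta\,2^{-r}.
\]
By Lemma~\ref{lem:features}, there are integers $j_r\le Ca\,\epsilon_r^{-2/\nu}$ such that $\|\Psi(x)-\Psi_{j_r}(x)\|_{L^2}\le\epsilon_r$ on $\X$. Define the polynomials
\[
q_{r,i}(x):=4^{r-1}\bigl\|\Pi^\perp_{\max\{i,i_r\}}\Psi_{j_r}(x)\bigr\|_{L^2}^2,\qquad
F_i:=\prod_{r=0}^L(1-q_{r,i})^p .
\]

On $\X$, the norm in $q_{r,i}$ is at most $2^{-r}+\epsilon_r\le2^{1-r}$, and it is nonincreasing in $i$. Thus $0\le q_{r,i+1}\le q_{r,i}\le1$, which proves the first property.

The projector in $q_{r,i}$ annihilates $\Psi(x_i)$. Hence $q_{r,i}(x_i)\le4^{r-1}\epsilon_r^2=\delta^22^{r-L-2}$, and $F_i(x_i)\ge1-p\delta^2/2\ge7/8$. Next, let $r\le L$ satisfy $2^{-r-1}<\bar s_{i-1}\le2^{-r}$. Then $i_r\le i-1$, and greediness gives
\[
\|\Pi_{i-1}^\perp\Psi_{j_r}(x_i)\|_{L^2}\ge\gamma2^{-r-1}-\epsilon_r\ge\gamma2^{-r-2}.
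\]
Thus $q_{r,i-1}(x_i)\ge\gamma^2/64$ and $F_{i-1}(x_i)\le1/8$.

The extension of $q_{r,i}$ to $\mathbb C^d$ is obtained from the bilinear extension of the inner product. Its modulus is therefore at most $4^{r-1}\|\Psi_{j_r}(z)\|_{L^2}^2$. By Lemma~\ref{lem:features}, the third property holds with
\[
j:=p\sum_{r=0}^L(2j_r+2r+1)\le Ca\sum_{r=0}^L2^{(r+L)/\nu}+p(L+1)^2\le Ca\,2^{2L/\nu}\le Ca\,\bar s_{N-1}^{\,-2/\nu}.
\]

Finally, the matrix $\mathbf A$ with entries $\mathbf A_{li}:=F_i(x_l)-F_{i-1}(x_l)$ is nonnegative. Its row sums are at most one and its diagonal entries are at least $3/4$. Hence $\|I-\mathbf A\|_{\infty\to\infty}\le1/2$, and $b:=\mathbf A^{-1}u$ has the required size. The uniform bound follows from the first property.
\end{proof}

\subsection{Regret of strategies with greedy designs}

\begin{theorem}[Lower bound for greedy exploration]\label{thm:greedy}
Let $0<\gamma\le1$ and $\epsilon_0>0$. There are $c,y_0>0$, depending only on $\nu,\ell,\gamma$ and $\epsilon_0/B$, with the following property. Put $m:=\max\{n(N),a\}$ and assume that $d\ge y_0m$. Suppose that, for every $f$ with $\|f\|\le\epsilon_0d_N$, the queries of $\mathcal S$ are $\gamma$-greedy with probability at least $3/4$. Then, whatever the recommendation rule,
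\[
R_N(\mathcal S)\ge cB(a/m)^{\nu/2}.
\]
\end{theorem}

\begin{proof}
Put $y:=d/m\ge y_0$. The inequalities below hold once $y_0$ is large enough. With $n=n(N)$, Proposition~\ref{prop:widths} and the definition of $n(N)$ give
\begin{equation}\label{eq:size}
d_N\ge c(a/m)^{\nu/2},\qquad N+1\le(2ed/n)^n\le(2ey)^m\le y^{2m}.
\end{equation}
Since $\bar s_{N-1}\ge d_N$, Proposition~\ref{prop:interp} applies to all $\gamma$-greedy sequences of length $N$ with one integer $j$ such that $m\le j\le Cm\le d$.

\emph{The perturbation.}
Let $\rho(x):=j^{-1}\int_j^{2j}e^{-t|x|^2/(2d)}\,dt$, so that $\rho\ge e^{-j}$ on $\X$. Let $W$ be the space of products of $\rho$ with polynomials of degree at most $2j$. Then $W\subset\Hk$ by Lemma~\ref{lem:super}, and $\dim W=\binom{d+2j}{2j}\le y^{4j}$. Take
\[
G:=y^{-3j}\sum_l\xi_le_l,
\]
where $(e_l)$ is an orthonormal basis of $W$. Then $\E\|G\|^2\le y^{-2}\le2^{-10}$.

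For a polynomial $P$, \eqref{eq:onb} gives $\|e^{-t|x|^2/(2d)}P\|_t^2=\E|P(Z)|^2$, where $Z$ has independent circular complex Gaussian coordinates with $\E|Z_l|^2=d/t$. The variable $t|Z|^2/d$ has the gamma distribution with shape $d$, so its $L^{2j}$ norm is at most $d+2j\le3d$. For $t\ge j$, the polynomials of Proposition~\ref{prop:interp} thus satisfy $\E|F_i(Z)|^2\le(5y)^{2j}$. Lemma~\ref{lem:super} gives
\begin{equation}\label{eq:Fnorm}
\|\rho F_i\|\le Cj^{\nu/2}(5y)^j\le y^{2j}.
\end{equation}

\emph{The wells.}
Put $K:=24j$ and
\[
g_v(x):=\frac2K\int_K^{2K}e^{-t(1+|x|^2/d)/2}\sum_{l\ge K}\frac{(t\ip vx/d)^l}{l!}\,dt .
\]
By~\eqref{eq:onb}, the integrand is an orthogonal projection of $k_t(\cdot,v)$ in $\Hk_t$. Hence $\|g_v\|\le R:=C(m/a)^{\nu/2}$, where we take $C\ge1$. At $x=v$, the integrand is the probability that a Poisson variable of mean $t\ge K$ is at least $K$. This probability is at least $1/2$, so $g_v(v)\ge1$.

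Let $\theta:=y^{-1/3}/e$. If $|\ip vx|\le\theta d$, the series is at most $\theta^Ke^t$ in absolute value, and
\begin{equation}\label{eq:tail}
|g_v(x)|\le2(e\theta)^K=2y^{-8j}.
\end{equation}

\emph{Masking.}
Run $\mathcal S$ on $\epsilon G$, where $\epsilon=B/(2R)$. By~\eqref{eq:size} and Chebyshev's inequality, $\|\epsilon G\|\le\epsilon_0d_N$ with probability at least $7/8$. The queries are therefore $\gamma$-greedy with probability at least $5/8$. The queries and the recommendation are independent of $v$. By Hoeffding's inequality, \eqref{eq:tail} holds at all these points except with probability at most
\[
2(N+1)e^{-d\theta^2/2}\le2\bigl\{y^2\exp(-y^{1/3}/(2e^2))\bigr\}^m\le1/8 .
\]
Both events occur with probability at least $1/2$. In that case, $g_v(\widehat x)\le1/4$. Apply Proposition~\ref{prop:interp} to $u_i:=g_v(x_i)/\rho(x_i)$. It provides a function $\rho\sum_ib_i(F_i-F_{i-1})\in W$ that agrees with $g_v$ on $X$, with $|b_i|\le4e^jy^{-8j}$. By~\eqref{eq:Fnorm} and $N\le y^{2j}$,
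\[
\|g_v\|_{G,X}\le y^{3j}\cdot N\cdot4e^jy^{-8j}\cdot2y^{2j}\le8(e/y)^j\le1/4 .
\]
Lemma~\ref{lem:mask} completes the proof.
\end{proof}

\section{Minimax comparison}\label{sec:minimax}

In this section, $d\ge1$, $0<\varrho\le\ell\sqrt d$ and $N\ge\max\{d^2,2\}$. In particular, $N\ge d+1$. By Lemma~\ref{lem:degree}, the right-hand sides of~\eqref{eq:rand} and~\eqref{eq:det} are of order $B(1+U_N/a)^{-\nu/2}$ and $B(1+\kappa_N/a)^{-\nu/2}$. Lemma~\ref{lem:degree} and Proposition~\ref{prop:bump} also give
\begin{equation}\label{eq:large}
\Rr\ge cB\{1+(d+\kappa_N)/a\}^{-\nu/2}.
\end{equation}

\begin{theorem}[Minimax rates]\label{thm:minimax}
The equivalences~\eqref{eq:rand} and~\eqref{eq:det} hold with constants that depend only on $\nu$ and $\ell$.
\end{theorem}

\begin{proof}
For the deterministic upper bound, take $B=1$ by homogeneity. Apply Proposition~\ref{prop:ei-upper} to exact EI with $\sigma=1$ and one initial point. A measurable version of this policy exists by \citet[Proposition~F.1]{vp2026}.

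For the deterministic lower bound, run a strategy on the zero function. Let $\Pi$ project onto the span of the representers at its queries and its recommendation. Some $x$ satisfies $\|\Pi^\perp k(\cdot,x)\|\ge d_{N+1}$. The function $-B\Pi^\perp k(\cdot,x)/\|\Pi^\perp k(\cdot,x)\|$ produces the same history, vanishes at the recommendation, and is at most $-Bd_{N+1}$ at $x$. Hence $\Rd\ge Bd_{N+1}$. Proposition~\ref{prop:widths} gives the claim when $n(N)\le d/44$. Otherwise $d<44\kappa_N$, and~\eqref{eq:large} gives it.

The randomized lower bound is Theorem~\ref{thm:lower}. If $\log N\le d$, then $\log(eN/d)\ge\frac12\log N\ge cU_N$, and the upper bound follows from~\eqref{eq:upper}. If $\log N>d$, then $H_N\le2$, and it follows from~\eqref{eq:det}.
\end{proof}

\begin{theorem}[Exact rate of EI]\label{thm:ei}
Let $\mathcal S$ be an EI strategy with a regular initial design that recommends a best observed point. Then
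\[
R_N(\mathcal S)\asymp\biggl\{1+\frac{\varrho^2(N^{2/d}-1)}{\log(e+d/\log N)}\biggr\}^{-\nu/2}.
\]
The constants depend only on $\nu,\ell,B,\sigma,\eta,\gamma_*,d_*$. The upper bound holds for every initial design, and the lower bound holds for every recommendation rule.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:ei-upper}. When $d\ge d_*$, Lemma~\ref{lem:small} verifies the greediness hypothesis of Theorem~\ref{thm:greedy} with $\gamma=\min\{\gamma_*,\eta/2\}$ and $\epsilon_0=\eta\sigma/21$. Increase $y_0$ so that $y_0\ge d_*$. If $d\ge y_0\max\{n(N),a\}$, that theorem gives the lower bound, since $n(N)\le\kappa_N$. Otherwise $d\le y_0(\kappa_N+a)$, and~\eqref{eq:large} gives it.
\end{proof}

\begin{corollary}[When EI is minimax-rate optimal]\label{cor:iff}
Under the assumptions of Theorem~\ref{thm:ei},
\[
\frac{R_N(\mathcal S)}{\Rr}\asymp\min\bigl\{1+\varrho^2(N^{2/d}-1),\ \log(e+d/\log N)\bigr\}^{\nu/2}.
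\]
Along any sequence of triples $(N,d,\varrho)$ for which $\Rr\to0$, this ratio is bounded if and only if $(\log N)/d$ is bounded away from zero.
\end{corollary}

\begin{proof}
For $u\ge0$ and $H\ge1$, one has $(1+u)/(1+u/H)\asymp\min\{1+u,H\}$. By~\eqref{eq:rand}, $\Rr\to0$ if and only if $\varrho^2(N^{2/d}-1)\to\infty$.
\end{proof}

The gap is much larger when it is measured in evaluations. Take $\varrho=\sqrt d$, fix a small $\varepsilon>0$, and let $d$ be large. By~\eqref{eq:upper}, a worst-case expected regret of $\varepsilon B$ is achieved with $d\exp(C\varepsilon^{-2/\nu})$ evaluations. For $N=\lceil d^\alpha\rceil$, one has $U_N/H_N\to2\alpha$. By Theorem~\ref{thm:ei}, the budget that EI needs therefore lies between $d^{c\varepsilon^{-2/\nu}}$ and $d^{C\varepsilon^{-2/\nu}}$.

\section{Discussion}\label{sec:discussion}

EI is rate optimal among deterministic strategies, uniformly in the dimension and the lengthscale. Whenever the minimax regret tends to zero, its optimality among randomized strategies requires an exponential budget. Below that scale, the randomness that enters through the initial design and through approximate maximization of the criterion does not change its rate.

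The obstruction is the preference for points of large posterior variance. For example, a rule that minimizes $\mu_i-\beta_is_i$ with $\beta_i\ge\beta>0$ satisfies $s_i(x_{i+1})\ge\bar s_i-2\|f\|/\beta$. The lower bound of Theorem~\ref{thm:ei} therefore also holds for confidence-bound policies. Some condition on the initial design is necessary, since the design of Theorem~\ref{thm:upper} is nonadaptive and could itself serve as the initial design.

These are worst-case statements. They do not describe the behavior of EI on objectives with additional structure, such as few active variables. The constant $C_0$ that we obtain is far too large for Theorem~\ref{thm:upper} to be a practical algorithm, and its mixed differences rely on exact observations. We do not treat noise, estimated covariance parameters or anisotropic lengthscales, and we do not claim the rates~\eqref{eq:rand} and~\eqref{eq:det} for $N<d^2$.

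\appendix

\section{Degrees and widths}\label{app:widths}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
The function $n\mapsto\binom{d+n}d-1$ is convex on $[0,\infty)$ and vanishes at zero. Hence $n(lm)\le l\,n(m)$, which gives the first claim. Put $n=n(N)$. The bound $N<\binom{d+n}d\le e^d(1+n/d)^d$ gives the second.

Let $N\ge d+1$, so that $n\ge2$. If $n\le d$, then $N\le4^d$ and $U_N\asymp\log N$. Moreover,
\[
(1+d/n)^{n-1}\le\binom{d+n-1}{n-1}\le N<\binom{d+n}n\le e^n(1+d/n)^n .
\]
Thus $\log N\asymp n\log(ed/n)$. It follows that $H_N\asymp\log(ed/n)$, and $U_N/H_N\asymp n\asymp\kappa_N$.

If $n>d$, then $N\ge\binom{d+n-1}d\ge\max\{2,n/d\}^d$. Hence $H_N\asymp1$, $N^{1/d}\asymp n/d$, and $U_N\asymp dN^{2/d}\asymp n^2/d\asymp\kappa_N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:widths}]
Put $n=n(m)$. The coefficients of $\Psi_n$ span a space of dimension at most $m$. Projecting this space onto $\Hk$ and using Lemma~\ref{lem:features} gives $d_m\le C(a/n)^{\nu/2}$.

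Now replace the indicator in $\Psi_n$ by that of $\{\sqrt d\,|\omega|\le n/e^2\}$. On this event, the Taylor remainder is at most $\sqrt2e^{-n}$ for every $x\in\X$. Write $|\omega|^2=T\chi$, where $d\chi$ is a chi-squared variable with $d$ degrees of freedom, independent of $T$. Since $\E\chi^\nu\le C$, \eqref{eq:T} gives
\[
d_m^2\le2\Pp\bigl(T\chi>n^2/(e^4d)\bigr)+2e^{-2n}\le C(ad/n^2)^\nu .
\]
The two estimates prove the upper bound.

For the lower bound, let $p:=(1-e^{-2T/d})/2\le1/2$. On the vertices, $k_T(x,y)=\prod_i(1-p+px_iy_i)$. Under the uniform measure on the vertices, the eigenvalues of $k$ are therefore
\[
\lambda_S=\E\bigl[p^{|S|}(1-p)^{d-|S|}\bigr],\qquad S\subset\{1,\dots,d\},
\]
and they are nonincreasing in $|S|$. The mean squared distance of the representers to a space of dimension $m+1$ is at least the sum of all but the $m+1$ largest eigenvalues. This is a standard bound; see \citet[Proposition~2.7]{kunsch2018} and the references there. For $n\le d/44$,
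\[
m+1\le(2ed/n)^n\le\tfrac12\bigl(d/(2n)\bigr)^{2n}\le\tfrac12\binom d{2n}.
\]
Hence $d_{m+1}^2\ge\frac12\sum_{|S|\ge2n}\lambda_S$. The last sum is the probability that a variable, binomial with parameters $d$ and $p$ given $T$, is at least $2n$. If $T\ge4n$, then $dp\ge2n$, and the conditional probability is at least $1/2$. Thus $d_{m+1}^2\ge\frac14\Pp(T\ge4n)$, and~\eqref{eq:T} concludes the proof.
\end{proof}

\section{Random mixed differences}\label{app:upper}

Fix $t>0$ and put $D:=1-e^{-2t/d}$. The space $\Hk_t$ is the $d$-fold tensor power of the RKHS of $e^{-t(u-u')^2/(2d)}$ on $[-1,1]$. This univariate kernel takes its values in $[1-D,1]$. Let $\pi:=(\delta_{-1}+\delta_1)/2$. In the univariate dual space,
\begin{equation}\label{eq:uni}
\|\pi\|_t^2=1-D/2,\qquad1-D\le\ip\pi{\delta_u}_t\le1,\qquad\|\delta_u-\delta_{u'}\|_t^2\le2D .
\end{equation}

\subsection{Summation of low-order interactions}

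\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Fix $x$. For $z\in\mathbb C$, the functional $f\mapsto\sum_jz^jA_jf(x)$ is
\[
\Lambda(z):=\bigotimes_{i=1}^d\{(1-z)\pi+z\delta_{x_i}\}.
\]
Write $\ip\pi{\delta_{x_i}}_t=1-\beta_i$, where $0\le\beta_i\le D$. The $i$th factor has squared norm
\[
1-\tfrac D2|1-z|^2+2\beta_i(|z|^2-\operatorname{Re}z).
\]
Substitute $z=\psi(\zeta):=\zeta/(2-\zeta)$, with $1\le|\zeta|<2$. A direct computation gives
\[
4(|z|^2-\operatorname{Re}z)-|1-z|^2=\frac{4(|\zeta|^2-1)}{|2-\zeta|^2}\ge0 .
\]
In particular $|z|^2\ge\operatorname{Re}z$, so we may replace $\beta_i$ by $D$ to obtain
\[
\|\Lambda(\psi(\zeta))\|_t^2\le\Bigl\{1+\frac{2D(|\zeta|^2-1)}{|2-\zeta|^2}\Bigr\}^d .
\]
Since $dD\le2t$, the norm is at most $1$ for $|\zeta|=1$ and at most $e^{10t}$ for $|\zeta|=3/2$.

Expand $\Lambda(\psi(\zeta))=\sum_l\Lambda_l\zeta^l$. The coefficients do not depend on $t$, and they sum to $\Lambda(1)=\delta_x$. Cauchy's estimate gives $\|\Lambda_l\|_t\le e^{10t}(2/3)^l$. Let $w_l:=\min\{1,(2-l/K)_+\}$ and $V:=\sum_lw_l\Lambda_l$. Then $V$ is the average of $\Lambda\circ\psi$ over the unit circle against the de la Vall\'ee Poussin kernel, whose $L^1$ norm is at most $3$. Therefore
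\[
\|\delta_x-V\|_t\le\min\{4,\ 2e^{10t}(2/3)^K\}.
\]
The second bound is at most $2e^{-K/5}$ when $t\le K/50$. Equation~\eqref{eq:dual} now gives the stated error for $V$.

Finally, $Vf=\sum_jc_jA_jf(x)$, where $c_j$ is the sum over $l$ of $w_l$ times the coefficient of $\zeta^l$ in $\psi^j$. These coefficients are nonnegative, sum to one, and vanish for $l<j$. Hence $0\le c_j\le1$, and $c_j=0$ for $j\ge2K$.
\end{proof}

\subsection{Second moments}

\begin{proof}[Proof of Lemma~\ref{lem:bessel}]
Let $e_0$ be the normalized representer of $\pi$ in the univariate space. Write a univariate function as $g=\alpha e_0+g'$, with $g'\perp e_0$. The functional $(\delta_1-\delta_{-1})/2$ is orthogonal to $\pi$ and has squared norm $D/2$. Thus
\[
\E g(Y_1)^2\le(1-D/2)\alpha^2+(D/2)\|g'\|_t^2 .
\]
By~\eqref{eq:uni}, the oscillation of $e_0$ is at most $\sqrt2D$, so $|g(u)-g(u')|^2\le4D^2\alpha^2+4D\|g'\|_t^2$. Since $D\le1$, these inequalities give
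\[
\E g(Y_1)^2+\frac1{16D}\E|g(u)-g(Y_1)|^2\le(1-D/4)\|g\|_t^2,\qquad u\in[-1,1].
\]
The left-hand side is a positive semidefinite quadratic form. Taking the tensor product of these forms for $u=x_1,\dots,x_d$ yields
\[
\sum_S(16D)^{-|S|}\,\E|\Delta_Sf(x,Y)|^2\le e^{-dD/4}\|f\|_t^2 .
\]
Keep the sets of size $j$ and use $\binom dj(16D)^j\le128^j(dD/8)^j/j!\le128^je^{dD/8}$.
\end{proof}

\subsection{The estimator}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $J:=2K$, $n:=400J\le d$ and $Q:=\binom{n+J}J\le(401e)^J$.

\emph{Construction.}
For $0\le j<J$, choose interpolation nodes $Z_j\subset[-1,1]^j$ for the polynomials of degree less than $n$ by maximizing the absolute value of the Vandermonde determinant. Then $|Z_j|\le Q$, and the Lagrange polynomials $L_z$, $z\in Z_j$, are bounded by one on $[-1,1]^j$.

Draw a uniform tuple $I=(I_1,\dots,I_J)$ of distinct indices, independently of $Y$. For $z\in Z_j$, let $\Xi_{j,z}$ be the value of $\binom dj\Delta_{\{I_1,\dots,I_j\}}f(x,Y)$ when $(x_{I_1},\dots,x_{I_j})=z$. Define
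\[
h_j(x):=\sum_{z\in Z_j}\Xi_{j,z}L_z(x_{I_1},\dots,x_{I_j}),\qquad h:=\sum_{j<J}c_jh_j,
\]
with the weights of Lemma~\ref{lem:sum}. Computing $h$ requires at most $2^JQ$ evaluations. Let $\widehat f$ be the average of $m$ independent copies of $h$.

\emph{Moments.}
Fix $z\in Z_j$, $j\ge1$. Average Lemma~\ref{lem:bessel} over a random $x$ whose coordinates are drawn independently and uniformly from the list $z_1,\dots,z_j$. Each of the $j!$ bijections between a set $S$ and the positions in this list occurs with probability $j^{-j}$. Since $j^j/j!\le e^j$ and $128e\le19^2$, we obtain
\begin{equation}\label{eq:Xi}
(\E\,\Xi_{j,z}^2)^{1/2}\le19^je^{-dD/16}\|f\|_t,\qquad f\in\Hk_t .
\end{equation}
For $j=0$, this is Lemma~\ref{lem:bessel} itself. If $\E b(I,Y)^2\le1$, the functional $f\mapsto\E[b(I,Y)\,\Xi_{j,z}]$ thus has norm at most $19^j$ on every $\Hk_t$. By~\eqref{eq:dual}, the same holds on $\Hk$. Hence $(\E\,\Xi_{j,z}^2)^{1/2}\le19^j\|f\|$ for $f\in\Hk$, and
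\begin{equation}\label{eq:env}
(\E\|h\|_\infty^2)^{1/2}\le19^JQ\|f\| .
\end{equation}

\emph{Interpolation bias.}
Fix $x$, and let $\lambda_j$ be the functional $f\mapsto A_jf(x)-\E h_j(x)$. We claim that
\begin{equation}\label{eq:bias}
\|\lambda_j\|_t\le2Q\,81^Je^{-n/20},\qquad t>0 .
\end{equation}
If $t\ge n$, then $dD\ge d(1-e^{-2n/d})\ge4n/5$. Lemma~\ref{lem:bessel} with the Cauchy--Schwarz inequality bounds $|A_jf(x)|$, and~\eqref{eq:Xi} bounds $|\E h_j(x)|$. Together they give $\|\lambda_j\|_t\le(1+Q)19^je^{-n/20}$.

Suppose that $t<n$. Write $f(x)=\E[u(\omega_t)e^{\mathrm i\ip{\omega_t}x}]$, where $\omega_t\sim\mathcal N(0,(t/d)I_d)$ and $\E|u(\omega_t)|^2=\|f\|_t^2$. In each of the $2^j$ terms of $\Delta_Sf(x,y)$, the part of the phase that depends on $x$ is a centered Gaussian variable of variance at most $nJ/d$. Expand the exponential of this part to degree $n-1$. The term is then within $(2eJ/d)^{n/2}\|f\|_t$ of a polynomial in $x_S$ of degree less than $n$, uniformly in $x$. The interpolation operator reproduces such polynomials and has norm at most $Q$. Since $2^j\binom dj\le(2ed/J)^J$ and $2eJ/d\le1/e$,
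\[
\|\lambda_j\|_t\le(1+Q)(2ed/J)^J(2eJ/d)^{n/2}\le(1+Q)(4e^3)^Je^{-n/2}.
\]
This proves~\eqref{eq:bias}. By~\eqref{eq:dual} and $n=400J$,
\begin{equation}\label{eq:bias2}
\Bigl\|\E h-\sum_{j<J}c_jA_jf\Bigr\|_\infty\le2J(401e\cdot81\,e^{-20})^J\|f\|\le e^{-J}\|f\| .
\end{equation}

\emph{Uniform deviation.}
Let $\mathcal G\subset\X$ be the grid of step $\delta:=1/(4n^2)$, which has $(8n^2+1)^d$ points. Every polynomial $P$ of degree at most $n$ satisfies $\|P\|_\infty\le2\max_{\mathcal G}|P|$. Indeed, let $x$ maximize $|P|$, and round its coordinates toward zero to obtain $x'\in\mathcal G$. The segment $x+s(x'-x)/\delta$, $0\le s\le1$, lies in $\X$. Markov's inequality for polynomials on this segment gives $|P(x')-P(x)|\le2n^2\delta\|P\|_\infty$.

Apply this to $\widehat f-\E h$. Symmetrization, the maximal inequality for Rademacher sums, and~\eqref{eq:env} give
\[
\E\|\widehat f-\E h\|_\infty\le4\sqrt{2\log(2|\mathcal G|)/m}\;19^JQ\|f\|\le C_2^K\sqrt{d/m}\,\|f\|
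\]
for an absolute constant $C_2$. With $m:=d\lceil eC_2\rceil^{2K}$, this is at most $e^{-K}\|f\|$. Adding~\eqref{eq:bias2} and the bound of Lemma~\ref{lem:sum} gives the stated error. The number of evaluations is at most $m2^JQ\le dC_0^K$.
\end{proof}

\section{Compactly supported wells}\label{app:bump}

\begin{proof}[Proof of Proposition~\ref{prop:bump}]
Fix a smooth, even, positive-definite function $\varphi_1$ supported in $(-1,1)$, with $\varphi_1(0)=1$. It is the characteristic function of a density that is bounded by $1/\pi$ and has moments of all orders. Let $W\in\R^d$ have independent coordinates with this density. Independently, let $O$ be a Haar orthogonal matrix and let $V$ be uniform on $[1,2]$. Put
\[
h:=\tfrac15\min\bigl\{(2N+2)^{-1/d},\sqrt{d/a}\bigr\},\qquad\Omega:=\sqrt V\,OW/h,\qquad\varphi(x):=\E\cos\ip\Omega x .
\]
Then $\varphi(0)=1$. If $|x|\ge h\sqrt d$, some coordinate of $O^\top x$ is at least $h$ in absolute value, so $\varphi(x)=0$.

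Let $p_\Omega$ and $p_\omega$ be the densities of $\Omega$ and $\omega$. Every translate of $\varphi$, restricted to $\X$, has squared norm at most $\int p_\Omega^2/p_\omega$. We claim that
\begin{equation}\label{eq:ratio}
p_\Omega(u)/p_\omega(u)\le C(1+|u|^2/a)^\nu\qquad\text{for almost every }u .
\end{equation}
Both densities are radial, so their ratio is the ratio of the densities of $|\Omega|^2$ and $|\omega|^2$ at $s=|u|^2$. Conditioning on $W$ shows that the first is at most $2/s$. With $\chi$ as in Appendix~\ref{app:widths}, the second is $\E[\chi^{-1}p_T(s/\chi)]$. The probability $\Pp(1/2\le\chi\le2)$ is bounded below uniformly in $d$. By~\eqref{eq:T}, the second density is therefore at least $ca^\nu s^{-\nu-1}$ for $s\ge2a$. For $s<2a$, we use instead
\[
p_\Omega(u)\le(h/\pi)^d,\qquad p_\omega(u)\ge\Pp(2a\le T\le4a)\Bigl(\frac d{8\pi ea}\Bigr)^{d/2}\ge c(h/\pi)^d .
\]
This proves~\eqref{eq:ratio}. Since $\E|\Omega|^{2\nu}\le C(d/h^2)^\nu$, the translates of $\varphi$ have norm at most $R:=C(1+dN^{2/d}/a)^{\nu/2}$.

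Take a maximal subset of $\X$ whose points are more than $2h\sqrt d$ apart. The balls of radius $2h\sqrt d$ around these points cover $\X$, and each has volume at most $(2\pi e)^{d/2}(2h)^d$. The subset therefore has at least $(5h)^{-d}\ge2N+2$ points. The corresponding translates of $\varphi$ have disjoint supports.

Run any strategy on the zero function. Its queries and its recommendation meet at most $N+1$ of these supports. Hence some support, with center $x_*$, is missed with probability at least $1/2$. On that event, the strategy behaves identically on $-(B/R)\varphi(\cdot-x_*)$ and incurs a loss of at least $B/R$.
\end{proof}

\section{Uniform initial designs}\label{app:uniform}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
By Hoeffding's inequality and a union bound, if $d$ is large in terms of $b$, then with probability at least $3/4$,
\[
|x_i|^2\ge d/4,\qquad|\ip{x_i}{x_{i'}}|\le d^{3/4}\quad(i\ne i').
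\]
Put $l:=4b+4$. On this event, the matrix with entries $(\ip{x_i}{x_{i'}}/d)^l$ has diagonal entries at least $4^{-l}$ and off-diagonal absolute row sums at most $1/d$. For large $d$, its smallest eigenvalue is at least $4^{-l}/2$. All terms of the expansion
\[
k_1(x,y)=e^{-(|x|^2+|y|^2)/(2d)}\sum_{r\ge0}\frac{(\ip xy/d)^r}{r!}
\]
are positive semidefinite. The Gram matrix of $k_1$ therefore has smallest eigenvalue at least $c_b:=4^{-l}/(2e\,l!)$.

For $t>1$, one has $k_t=k_1k_{t-1}$, and $k_{t-1}$ has unit diagonal. By the Schur product theorem, the same eigenvalue bound holds for $k_t$. The Gram matrix of $k$ thus has smallest eigenvalue at least $c_b\Pp(T\ge1)\ge c\,c_b$. Every squared innovation norm is at least this eigenvalue, and $\bar s_i\le1$.
\end{proof}

\end{document}
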